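# Order, Gain and Accuracy of "Class-Type" Internal Models: A Sharp Threshold for Quasi-Periodic Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best asymptotic error of a regulator with $n$ bounded states, real or angular, and Lipschitz gain $G$, when the ideal steady-state input is only known to belong to a class. The class consists of quasi-periodic signals with $m$ unknown, rationally independent frequencies and an unknown, sufficiently smooth waveform whose fundamental harmonics exceed a small positive bound. For $p$ chains of $r$ integrators, the best error is of order $G^{-(r+\lfloor n/p\rfloor)}$ when $n\le m$, and a linear regulator attains this rate. At $n=m+1$ the trade-off disappears, and every positive accuracy is attained at one fixed gain. If convergence must be uniform over the class, the rate $G^{-(r+\lfloor n/p\rfloor)}$ is optimal for every $n$. The asymptotic upper bounds hold for a class of multivariable nonlinear systems stabilisable by high-gain feedback of the error and its derivatives.

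## I. Introduction

This paper concerns output regulation for the systems
$$
\begin{aligned}
\dot w&=s(w),\qquad \dot x_0=f_0(w,x)+b(w,x)u,\\
e^{(r)}&=q(w,x)+\Omega(w,x)u .
\end{aligned}\tag{1}
$$
Here $w$ is an exogenous signal, $e\in\mathbb R^p$ is the regulation error, $y=\operatorname{col}(e,\dots,e^{(r-1)})$ is measured, $x=(x_0,y)$, and $u$ has at least $p$ components.

Bin and Marconi [1] design the internal model for such systems from a *class of signals* known to contain the error-zeroing input, or "friend". Their regulator combines a chain of $d$ integrators per error with an identifier. It guarantees that $\limsup_{t\to\infty}|e(t)|$ is at most $c/g^d$ times a residual prediction error, where $g$ is a gain. A better bound therefore calls for a larger gain, a longer chain or a richer model. We ask which of these costs are unavoidable. Three lines of work bear on the question.

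*Accuracy from gain.* High-gain internal models attenuate an imperfectly modelled friend [1]–[3]. Adaptive $\lambda$-tracking [4] reaches any tolerance with a single state, by raising the feedback gain as far as that tolerance requires.

*Accuracy from order.* For a known period, adding oscillators makes the steady-state $L^2$ error arbitrarily small at a fixed high-gain parameter [5]. Richer identifiers play a similar role in [6]. Finitely many harmonics of unknown frequency can be rejected exactly, with an order that grows with their number [7], [8]. An unknown waveform has infinitely many harmonics.

*Known obstructions.* Smooth finite-dimensional regulators cannot in general achieve exact regulation under unstructured $C^0$ perturbations [9]. An obstruction for linear regulators of time-varying plants appears in [10], and minimal orders for local exact regulation are studied in [11]. These results concern zero error. They do not quantify the error that a given order and gain must leave.

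We give such bounds for the quasi-periodic class of Section II-A, with $m$ unknown frequencies. The lower bounds apply to all Lipschitz regulators with bounded real or angular states, whatever their identifier. With at most $m$ states, none has a better worst-case rate than chains of integrators. With $m$ phases and one identifier state, neither order nor gain has to grow with the accuracy. The price is a settling time that is not uniform over the class, and we show that this price is necessary.

Several tools are borrowed. The use of the Borsuk–Ulam theorem against continuous encodings comes from nonlinear approximation [12]. The homotopy in Appendix A is the one used to prove invariance of domain [13]. Searching a dense list of controllers with one state is due to Mårtensson [14]. Dead-zone adaptation appears in [4], error-driven dense flows on tori in [15], and phase-locked loops for disturbance rejection in [16].

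## II. Main Result

Throughout, $|\cdot|$ is the Euclidean or induced norm, and $|x|_I$ is the essential supremum of $|x(t)|$ on an interval $I$. On $\mathbb T^m=\mathbb R^m/2\pi\mathbb Z^m$, $|\psi|$ is the distance to $0$. We write $\|U\|_{C^\nu}=\max_{0\le j\le\nu}\sup|\mathrm D^jU|$.

### A. The class of systems and signals

The maps in (1) are locally Lipschitz and the exosystem is forward complete. We assume the following.

**A1)** *There are $\beta_0\in\mathcal{KL}$ and $\alpha_0>0$ with the following property. For each solution of (1) there are $x^\star=(x_0^\star,0)$ and $u^\star$, defined for all $t\ge0$, that solve (1) with the same $w$. Moreover, $\tilde x_0=x_0-x_0^\star$ satisfies*
$$
|\tilde x_0(t)|\le\beta_0(|\tilde x_0(t_0)|,t-t_0)+\alpha_0|y|_{[t_0,t]},\qquad 0\le t_0\le t .\tag{2}
$$

**A2)** *There is a matrix $\mathcal L$ such that the square matrix $B=\Omega\mathcal L$ satisfies $B+B^\top\ge I$ and $|B|\le\bar b$ everywhere, for some $\bar b$, and $h=-B^{-1}q$ is Lipschitz.*

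These are the assumptions of [1], for a common relative degree and with (2) required from every initial time. Setting $u=\mathcal Lv$ gives
$$
e^{(r)}=B(v-v^\star-\delta),\qquad v^\star=h(w,x^\star),\qquad \delta=h(w,x)-h(w,x^\star).\tag{3}
$$
We call $v^\star$ the friend. By A1 and A2, there are $\beta\in\mathcal{KL}$ and $\alpha>0$ such that
$$
|\delta(t)|\le\beta(|\tilde x_0(t_0)|,t-t_0)+\alpha|y|_{[t_0,t]}.\tag{4}
$$

Fix integers $m\ge1$ and $\nu\ge2$, and a number $\mu\in(0,1]$. The class $\mathcal H^\star$ consists of the signals $v^\star(t)=U(\omega t)$ in which $\omega\in\mathbb R^m$ has rationally independent components, $|\omega|\le1$, and the waveform $U:\mathbb T^m\to\mathbb R^p$ satisfies
$$
\|U\|_{C^\nu}\le1,\qquad |c_j|\ge\mu\quad(j=1,\dots,m).\tag{5}
$$
Here $c_j=(2\pi)^{-m}\int U(\varphi)\exp(-\mathrm i\varphi_j)\,d\varphi$ is the $j$-th fundamental harmonic. Initial phases are absorbed in $U$. The unit bounds are a normalisation of time and of $\mathcal L$.

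The lower bounds already hold for the simplest plant satisfying A1 and A2,
$$
e^{(r)}=v-v^\star(t),\qquad y(0)=0.\tag{6}
$$

### B. The class of regulators

A *regulator of order $n$* is a system
$$
\dot z=f_c(z,y),\qquad v=k_c(z,y),\qquad z\in\mathbb R^n,\tag{7}
$$
with a given initial state. Angular states are allowed: $(f_c,k_c)$ may be periodic in $z$ with respect to a discrete subgroup $\Lambda\subset\mathbb R^n$. Boundedness of $z$ is understood modulo $\Lambda$. The Euclidean case is $\Lambda=\{0\}$.

The regulator has *gain* $G\ge1$ if, for all arguments,
$$
\begin{aligned}
&|f_c(z,y)-f_c(z',y')|+|k_c(z,y)-k_c(z',y')|\\
&\qquad\le G\big(|z-z'|+|y-y'|_G\big),\qquad |y|_G:=\sum_{j=0}^{r-1}G^{r-1-j}|e^{(j)}| .
\end{aligned}\tag{8}
$$
For $r=1$ this is an ordinary Lipschitz condition. For $r>1$ the weights are the usual high-gain ones, as in the stabiliser of [1]. A regulator of gain $G$ also has every larger gain.

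For the plant (6), define
$$
\mathcal E(n,G)=\inf\ \sup_{v^\star\in\mathcal H^\star}\ \limsup_{t\to\infty}|e(t)|,\qquad
\mathcal E_{\rm u}(n,G)=\inf\ \limsup_{t\to\infty}\ \sup_{v^\star\in\mathcal H^\star}|e(t)| .
$$
Both infima run over the regulators of order $n$ and gain $G$ whose state is bounded for each $v^\star\in\mathcal H^\star$. The first quantity uses the performance measure of [1]. The second also requires a settling time common to the whole class.

### C. The lower bounds

For a smooth $U:\mathbb T^m\to\mathbb R^p$, a vector $\omega\in\mathbb R^m$ and an integer $k\ge0$, let $\partial_\omega=\sum_j\omega_j\,\partial/\partial\varphi_j$ and
$$
J_\omega=\operatorname{col}(U,\partial_\omega U,\dots,\partial_\omega^kU).\tag{9}
$$
Thus $J_\omega(\omega t)$ lists the derivatives of orders $0,\dots,k$ of $U(\omega t)$. A set is *meagre* if it is a countable union of nowhere dense sets.

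**Theorem 1.** *Consider the plant (6). Fix a smooth $U$, a vector $\bar\omega$, and integers $k,n\ge0$. There are $c>0$ and an open ball $W$ centred at $\bar\omega$ such that (a) and (b) hold for every $G\ge1$ and every regulator of order $n$ and gain $G$.*

*(a) If $\mathrm DJ_{\bar\omega}$ has rank greater than $n$ at some point, then the set of $\omega\in W$ for which the friend $U(\omega t)$ gives $\limsup|e|<cG^{-(r+k)}$ is meagre.*

*(b) If $n=m$ and $J_{\bar\omega}$ is an immersion, then the set of $\omega\in W$ for which both friends $U(\omega t)$ and $2U(\omega t)$ give a bounded regulator state and $\limsup|e|<cG^{-(r+k)}$ is meagre.*

*(c) If some member of $\mathcal H^\star$ satisfies (5) with strict inequalities, then for every $n\ge0$ there is $c'>0$ such that $\mathcal E_{\rm u}(n,G)\ge c'G^{-(r+\lfloor n/p\rfloor)}$ for all $G\ge1$.*

The proof is in Appendix A. Parts (a) and (b) assume no stability property and no uniformity of convergence. They rest on the fact that any open set of frequencies, however small, eventually spreads over all phases.

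### D. A regulator of order $m+1$

Let $\Theta$ be the convex set of parameters $\theta=(V,\varpi,a,\lambda)$ with

- $V\in C^1(\mathbb T^m,\mathbb R^p)$ and $\|V\|_{C^1}\le2$,
- $\varpi\in\mathbb R^m$ and $|\varpi|\le2$,
- $a=(a_1,\dots,a_m)\in(\mathbb C^p)^m$ and $|a|\le1$,
- $\lambda\in(0,1]$.

Call $\theta$ a *candidate* if $V$ is a trigonometric polynomial and all its coefficients, and all entries of $\varpi,a,\lambda$, have rational real and imaginary parts. There are countably many candidates. List them so that each occurs infinitely often.

Let $\gamma:\mathbb R\to\Theta$ be a piecewise affine, 1-Lipschitz curve that is constant for negative arguments and then visits the entries of the list in order. It rests at the $l$-th entry on an interval of length $l$, called a *slot* of that candidate. Every candidate thus has arbitrarily long slots, arbitrarily far to the right.

Fix a unit vector $\xi\in\mathbb R^m$ with rationally independent components. Let $\sigma=(d/dt+1)^{r-1}e$, which is a linear function of $y$. Let $\operatorname{sat}$ be the projection onto the unit ball of $\mathbb R^p$, and let $\operatorname{dz}_\varepsilon(s)=\min\{1,\max\{0,s-\varepsilon\}\}$. The regulator has state $(\eta,\varsigma)\in\mathbb T^m\times\mathbb R$ and equations
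$$
\begin{aligned}
\dot\eta_j&=\varpi_j+\operatorname{Im}\big(a_j^{\mathsf H}\operatorname{sat}(v)\exp(-\mathrm i\eta_j)\big),\qquad j=1,\dots,m,\\
\dot\varsigma&=\lambda\operatorname{dz}_\varepsilon(\ell|\sigma|),\\
v&=V(\eta+\varsigma\xi)-\ell\sigma,\qquad (V,\varpi,a,\lambda)=\gamma(\varsigma),
\end{aligned}\tag{10}
$$
where $\mathsf H$ denotes the conjugate transpose. The internal model $\eta$ is a bank of phase-locked loops. The identifier $\varsigma$ selects the candidate and also shifts the phase at which the waveform is read.

**Theorem 2.** *Suppose that A1 and A2 hold. There are $\ell,G_0\ge1$, depending only on $(m,\mu,p,r,\alpha,\bar b)$, such that for every $\varepsilon\in(0,1]$ the regulator (10) has gain $G_0$ and the following property. Every maximal solution of (1), (10) with $u=\mathcal Lv$ and $v^\star\in\mathcal H^\star$ is complete, has $(\tilde x_0,y,u,\varsigma)$ bounded, and satisfies*
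$$
\limsup_{t\to\infty}|e(t)|\le\varepsilon .
$$

The proof is in Appendix B. The accuracy enters (10) only as the width of the dead zone. The result covers all initial conditions, including those from which a loop stays at its unstable phase. The shift $\varsigma\xi$ compensates for this.

### E. The sharp trade-off

**Theorem 3.** *Fix $m,p,r\ge1$ and $n\ge0$. Let $d=\lfloor n/p\rfloor$ and $\nu\ge\max\{2,d\}$. For every sufficiently small $\mu>0$ there are $c,C>0$ and $G_0\ge1$ such that, for all $G\ge G_0$,*
$$
\begin{aligned}
cG^{-(r+d)}\le\mathcal E(n,G)&\le CG^{-(r+d)}&&\text{if } n\le m,\\
\mathcal E(n,G)&=0&&\text{if } n\ge m+1,\\
cG^{-(r+d)}\le\mathcal E_{\rm u}(n,G)&\le CG^{-(r+d)}&&\text{in both cases.}
\end{aligned}
$$

The proof is completed in Section III.

To compare with [1], take there a zero prediction model and no feedforward. The prediction error is then of order $\ell^{-1}\kappa^{1-r}$, where $\ell$ and $\kappa$ are the stabiliser gains. If $g,\ell,\kappa$ are all of order $G$, the expression bounding the error is of order $G^{-(r+d)}$. Theorem 3 shows that, under uniform convergence, states spent on an identifier cannot give a better worst-case exponent than the same states spent on integrators. Without uniformity, $m+1$ states remove the need to increase the gain.

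The value $\mathcal E=0$ is an infimum, and we do not claim exact regulation. Theorem 2 also uses angular states. For a Euclidean realisation, embed $\mathbb T^m$ in $\mathbb R^{m+1}$, extend the Lipschitz maps of (10) off the embedded cylinder, and start on that cylinder. Hence, if only $\Lambda=\{0\}$ is allowed, the threshold is $m+1$ or $m+2$. We do not decide which.

## III. Linear Internal Models and Extremal Waveforms

We first record a standard high-gain estimate.

**Lemma 1.** *Let $N\ge1$. There are $\ell_0,C_0\ge1$ and $\lambda_0>0$, depending only on $(N,p,\bar b)$, with the following property. Let $\ell\ge\ell_0$, and let $B(t)$ satisfy the bounds in A2. If*
$$
X^{(N)}=B(t)\big(-\ell(d/dt+1)^{N-1}X+f(t)\big),
$$
*then $\mathbf X=\operatorname{col}(X,\dots,X^{(N-1)})$ satisfies*
$$
|\mathbf X(t)|\le C_0\exp(-\lambda_0(t-t_0))|\mathbf X(t_0)|+C_0\ell^{-1/2}|f|_{[t_0,t]}.\tag{11}
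$$

*Proof.* Use the coordinates $\chi=\operatorname{col}(X,\dots,X^{(N-2)})$ and $\zeta=(d/dt+1)^{N-1}X$. Then
$$
\dot\chi=A\chi+H\zeta,\qquad \dot\zeta=B(-\ell\zeta+f)+K_1\chi+K_2\zeta,
$$
where $A,H,K_1,K_2$ are fixed and $A$ is Hurwitz. Let $SA+A^\top S=-I$. For large $\ell$, the derivative of $\chi^\top S\chi+|\zeta|^2$ is at most
$$
-\tfrac12|\chi|^2-(1+\tfrac\ell2)|\zeta|^2+2\bar b|\zeta||f|\le-\tfrac12|\chi|^2-|\zeta|^2+\tfrac{2\bar b^2}{\ell}|f|^2 .
$$
This gives (11). ∎

The next result is the non-adaptive mechanism of [1], [2], with all gains tied to one parameter.

**Proposition 1.** *Suppose that A1 and A2 hold, and let $0\le d\le\nu$. There is $C>0$ such that, for all large $G$, some linear regulator of order $pd$ and gain $G$ keeps $(z,y,\tilde x_0)$ bounded and gives $\limsup|e|\le CG^{-(r+d)}$ whenever $v^\star\in\mathcal H^\star$. For the plant (6), the same bound holds for $\limsup_t\sup_{\mathcal H^\star}|e(t)|$.*

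*Proof.* Let $g\ge1$, $\partial=g^{-1}d/dt$, $N=r+d$ and $Q(s)=\ell_0(s+1)^{N-1}$. Take
$$
\partial^dX=g^re,\qquad v=-Q(\partial)X,\qquad z=g^{-1}\operatorname{col}(X,\dots,\partial^{d-1}X),\qquad z(0)=0 .
$$
Both $\dot z$ and $v$ are fixed linear functions of $gz$ and of the vectors $g^{r-j}e^{(j)}$, $j<r$. The regulator therefore has gain $G=C_1g$, with $C_1\ge1$ independent of $g$.

If $d\ge1$, let $X^\star$ be the solution of $Q(\partial)X^\star=-v^\star$ that is bounded on $\mathbb R$. Its $\partial$-derivatives of order less than $N$ are bounded uniformly over the class. For $0\le j\le r$, the filter $s^j/Q(s)$ is proper and stable. Since $|\partial^dv^\star|\le g^{-d}$, we get $\partial^{d+j}X^\star=O(g^{-d})$. If $d=0$, let $X^\star=0$.

In both cases, (3) and $|B^{-1}|\le2$ show that $\tilde X=X-X^\star$ satisfies
$$
\partial^N\tilde X=B\big(-Q(\partial)\tilde X-\delta+O(g^{-d})\big),\qquad g|y|\le|\tilde{\mathbf X}|+O(g^{-d}),
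$$
where $\tilde{\mathbf X}=\operatorname{col}(\tilde X,\dots,\partial^{N-1}\tilde X)$.

Let $g\ge2C_0\alpha$, and apply Lemma 1 in the time $gt$. With $t_0=0$, inequalities (4) and (11) bound $\tilde{\mathbf X}$, and then (2) bounds $\tilde x_0$. So the solution is complete. With $t_0=t/2\to\infty$, the same inequalities give
$$
\limsup|\tilde{\mathbf X}|\le\tfrac12\limsup|\tilde{\mathbf X}|+O(g^{-d}).
$$
The claim follows from $g^re=\partial^d\tilde X+\partial^dX^\star$. For (6), $\delta=0$ and $\tilde{\mathbf X}(0)$ is bounded over the class, so (11) gives the uniform statement. ∎

To match this rate we need waveforms that meet the hypotheses of Theorem 1 with few derivatives.

**Proposition 2.** *Let $n\le m$ and $p(k+1)>n$. There are a vector $\bar\omega$ with $|\bar\omega|<1$ and a trigonometric polynomial $U$, with $\|2U\|_{C^\nu}<1$ and all $c_j\ne0$, such that:*

- *if $n<m$, then $\mathrm DJ_{\bar\omega}$ has rank greater than $n$ at some point;*
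- *if $n=m$, then $J_{\bar\omega}$ is an immersion.*

*Proof.* Both rank properties survive nonzero rescalings of $U$ and $\bar\omega$, and the addition of small fundamental harmonics. It therefore suffices to obtain the rank properties.

Let $n<m$. Choose $n+1$ distinct pairs $(i_j,l_j)\in\{1,\dots,p\}\times\{0,\dots,k\}$. With $\mathbf b_i$ the standard basis of $\mathbb R^p$, take
$$
\bar\omega=(1,\dots,1),\qquad U=\sum_{j=1}^{n+1}(\sin\varphi_j)^{l_j+1}\mathbf b_{i_j}.
$$
The $j$-th column of $\mathrm DJ_{\bar\omega}(0)$ is supported in component $i_j$, and its first nonzero entry occurs at derivative order $l_j$. These $n+1$ columns are independent.

For $n=m$ we prove the following statement, allowing $m=0$. If $k_1,\dots,k_{p'}\ge0$ and $\sum_i(k_i+1)=m+1$, then there are $\bar\omega$ and scalar trigonometric polynomials $U_1,\dots,U_{p'}$ such that the functions $\partial_{\bar\omega}^lU_i$, $0\le l\le k_i$, immerse $\mathbb T^m$ in $\mathbb R^{m+1}$. This suffices, because $p(k+1)\ge m+1$ allows $p'\le p$ and $k_i\le k$.

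If $(F,f):\mathbb T^{m-1}\to\mathbb R^{m-1}\times\mathbb R$ is an immersion and $R>\max|f|$, then
$$
\big(F,\ (R+f)\cos\varphi_m,\ (R+f)\sin\varphi_m\big)\tag{12}
$$
is an immersion of $\mathbb T^m$. Iterating (12) from a point proves the statement when all $k_i$ vanish.

We proceed by induction on $\sum_ik_i$. Suppose $k_i\ge1$, and take the functions and frequencies on $\mathbb T^{m-1}$ obtained with $k_i-1$ in place of $k_i$. Let $f=\partial_{\bar\omega}^{k_i-1}U_i$. Append a frequency $\rho$ to form $\omega'=(\bar\omega,\rho)$, and replace $U_i$ by
$$
U_i'=U_i+\rho^{3/2-k_i}(R+f)\sin\varphi_m .
$$
As $\rho\to\infty$, the following limits hold in $C^1(\mathbb T^m)$:
$$
\begin{aligned}
\partial_{\omega'}^lU_i'&\to\partial_{\bar\omega}^lU_i,&&l\le k_i-2,\\
\rho^{k_i-l-3/2}\,\partial_{\omega'}^lU_i'&\to(R+f)\sin(\varphi_m+l\pi/2),&&l=k_i-1,\ k_i .
\end{aligned}
$$
The other components are unchanged. Up to signs and order, the limit is the immersion (12). Immersions of a compact manifold form a $C^1$-open set, so a large $\rho$ completes the induction. ∎

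*Proof of Theorem 3.* The upper bounds follow from Proposition 1 and Theorem 2, after adding constant states if needed. The lower bound on $\mathcal E_{\rm u}$ is Theorem 1(c), whose hypothesis holds for small $\mu$.

For $n\le m$, apply Proposition 2 with $k=d$, and take $\mu\le\min_j|c_j|$. Then $U(\omega t)$ and $2U(\omega t)$ belong to $\mathcal H^\star$ for every rationally independent $\omega$ near $\bar\omega$. These vectors form a non-meagre set, so Theorem 1(a) or (b) gives the lower bound on $\mathcal E$. ∎

## IV. Example: Harmonics of Unknown Frequency

The threshold $m+1$ does not depend on the special waveforms of Proposition 2. Let $p=1$ and $U=\sum_{j=1}^mA_j\sin\varphi_j$, with $A_j\ne0$ and $\|2U\|_{C^\nu}\le1$. Let $\bar\omega$, with $|\bar\omega|<1$, have distinct positive components. Consider only the friends $U(\omega t)$ and $2U(\omega t)$, with $\omega$ rationally independent and close to $\bar\omega$.

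The vector $\mathrm DJ_{\bar\omega}(\varphi)x$ lists the derivatives of orders $0,\dots,k$ at $t=0$ of
$$
t\mapsto\sum_jx_jA_j\cos(\bar\omega_jt+\varphi_j).
$$
This function solves a linear differential equation of order $2m$, and it vanishes identically only if $x=0$. Hence $J_{\bar\omega}$ is an immersion for $k=2m-1$. By Theorem 1(b), regulators of order at most $m$ with bounded state leave a worst-case error of at least $cG^{-(r+2m-1)}$ on (6). By Theorem 2, order $m+1$ gives every accuracy at a fixed gain.

The least order for fixed-gain practical regulation is thus the same for these two waveforms as for all of $\mathcal H^\star$.

A single harmonic of unknown frequency is the disturbance model in the example of [1]. For it, on the plant (6), the best errors with zero, one and two states are of order $G^{-r}$, of order $G^{-(r+1)}$, and arbitrarily small. For $m\ge2$ pure harmonics and $n=m$, our results only place the exponent between $r+m$ and $r+2m-1$.

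## V. Conclusions

For the quasi-periodic classes considered here, the number of unknown frequencies decides whether accuracy has to be paid for with gain. Up to order $m$, chains of integrators have the optimal worst-case rate. From order $m+1$ on, a fixed gain gives every accuracy. The regulator that achieves this relies on an exhaustive search and is not proposed as a practical design. By Theorem 1(c), no design of fixed order and gain can give every accuracy with a settling time uniform over the class.

## Appendix A. Proof of Theorem 1

We use two classical facts [13]. A continuous map from the sphere $S^n$ to $\mathbb R^n$ identifies some antipodal pair (Borsuk–Ulam). A continuous odd map from a centred closed ball of $\mathbb R^m$ to $\mathbb R^m$, with no zero on the boundary, has odd degree at $0$ (Borsuk).

The first step shows that, while the error is small, the regulator state determines the derivatives of the friend. Write $j^kD=\operatorname{col}(D,\dots,D^{(k)})$.

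**Lemma 2.** *There is $C=C(r,k)$ with the following property. Consider two solutions of (6), (7), with the same regulator of gain $G$ and arbitrary initial states. Suppose that the difference $D=v_1^\star-v_2^\star$ of their friends is $C^{k+1}$, with $|D^{(k+1)}|\le M$. If $|e_1|,|e_2|\le\varepsilon$ on $[t,t+1/G]$, then*
$$
|j^kD(t)|\le C\big(G^{r+k}\varepsilon+G^{k+1}|z_1(t)-z_2(t)|+M/G\big).\tag{13}
$$

*Proof.* For $\tau\in[0,1]$, let $\hat e,\hat z,\hat v,\hat D$ be the values at $t+\tau/G$ of $G^r(e_1-e_2)$, $G(z_1-z_2)$, $v_1-v_2$ and $D$. Let $\|\cdot\|$ be the supremum norm on $[0,1]$, and let $Y=\sum_{j<r}\|\hat e^{(j)}\|$. By (6) and (8),
$$
\hat e^{(r)}=\hat v-\hat D,\qquad|\hat z'|+|\hat v|\le|\hat z|+Y .
$$
Gronwall's inequality gives $\|\hat v\|\le3(|\hat z(0)|+Y)$. For each $s>0$, the interpolation inequality for intermediate derivatives gives $Y\le s\|\hat e^{(r)}\|+C_s\|\hat e\|$. So, for $s\le1/6$,
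$$
\|\hat v\|\le6s\|\hat D\|+6|\hat z(0)|+6C_s\|\hat e\| .\tag{14}
$$

Let $P$ be the Taylor polynomial of degree $k$ of $\hat D$ at $0$, and let $R=\|\hat D-P\|\le MG^{-k-1}$. Subtract from $\hat e$ the $r$-fold integral from $0$ of $\hat v-(\hat D-P)$. The result is a polynomial of degree at most $r+k$. Its $r$-th derivative is $-P$, and its norm is at most $\|\hat e\|+\|\hat v\|+R$. By equivalence of norms on such polynomials,
$$
\|P\|\le C_1(\|\hat e\|+\|\hat v\|+R).
$$
Insert (14) with $6sC_1\le1/2$, and use $\|\hat D\|\le\|P\|+R$. This yields
$$
\|P\|\le C_2(\|\hat e\|+|\hat z(0)|+R).
$$
Since $D^{(j)}(t)=G^jP^{(j)}(0)$ for $j\le k$, (13) follows. ∎

In each part below we choose $a,M>0$ independently of the regulator. Put $G_1=\max\{1,2CM/a\}$. For $G\ge G_1$ and $\varepsilon=\frac a{2C}G^{-(r+k)}$, inequality (13) gives
$$
|j^kD(t)|\le a+CG^{k+1}|z_1(t)-z_2(t)| .\tag{15}
$$
It suffices to prove each claim for such $G$, with $\varepsilon$ as the error threshold. A regulator of smaller gain also has gain $G_1$, so the constant $a/(2CG_1^{r+k})$ then works for all $G\ge1$.

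In parts (a) and (b), once $a$ is chosen, take $W$ so small that $|J_\omega-J_{\bar\omega}|\le a$ on $\mathbb T^m$ for all $\omega\in W$. Take $M\ge3\sup_{\omega\in W}\sup|\partial_\omega^{k+1}U|$. Let $z(t;\omega)\in\mathbb R^n$ and $e(t;\omega)$ correspond to the friend $U(\omega t)$. They are continuous in $\omega$, so the sets
$$
F_N=\{\omega\in W:\ |e(t;\omega)|\le\varepsilon\ \text{ for all }t\ge N\},\qquad N\in\mathbb N,
$$
are closed in $W$.

*Part (a).* By the rank hypothesis, there are $\varphi_0\in\mathbb R^m$, a centred sphere $S$ in an $(n+1)$-dimensional subspace, and $a>0$ such that
$$
|J_{\bar\omega}(\varphi_0+x)-J_{\bar\omega}(\varphi_0-x)|\ge4a\qquad(x\in S).
$$
If the set in (a) is not meagre, some $F_N$ contains a ball $O$. For large $t\ge N$, the ball $tO$ contains $\varphi_1+S$ for some $\varphi_1\in\varphi_0+2\pi\mathbb Z^m$.

Apply the Borsuk–Ulam theorem to $x\mapsto z(t;(\varphi_1+x)/t)$. It gives two frequency vectors $(\varphi_1\pm x)/t\in O$ with the same regulator state at time $t$. Their friends satisfy $|j^kD(t)|\ge2a$, which contradicts (15).

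*Part (b).* Since $J_{\bar\omega}$ immerses a compact manifold, there are $\rho>0$ and $0<a\le\frac12\max|U|$ such that
$$
|J_{\bar\omega}(x)-J_{\bar\omega}(x')|\ge4a\qquad\text{for } x,x'\in\mathbb R^m,\ |x-x'|=\rho .
$$
Suppose that the set in (b) is not meagre. The rationally dependent vectors and the boundaries of the sets $F_N$ together form a meagre set. So the set in (b) contains a rationally independent $\omega_c$ that is the centre of a ball $O\subset F_N$, for some $N$.

For $t\ge N$, define $\Phi_t:tO\to\mathbb R^m$ by $\Phi_t(x)=z(t;x/t)$. By (15),
$$
|\Phi_t(x)-\Phi_t(x')|\ge\varrho:=\frac a{CG^{k+1}}\qquad\text{whenever }|x-x'|=\rho .\tag{16}
$$
If the closed ball of radius $\rho$ about $x$ lies in $tO$, consider
$$
H_s(\zeta)=\Phi_t\Big(x+\frac\zeta{1+s}\Big)-\Phi_t\Big(x-\frac{s\zeta}{1+s}\Big),\qquad|\zeta|\le\rho,\quad s\in[0,1].
$$
By (16), $|H_s|\ge\varrho$ on $|\zeta|=\rho$. Since $H_1$ is odd, $H_0$ has odd degree at every point of norm less than $\varrho$. Thus the image under $\Phi_t$ of that ball contains the open ball of radius $\varrho$ about $\Phi_t(x)$.

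Repeat this $l$ times along a segment in the image space. If the radius of $tO$ exceeds $l\rho$, then $\Phi_t(tO)$ contains the open ball of radius $l\varrho$ about $z(t;\omega_c)$. Hence $\Phi_t(tO)$ contains balls about $z(t;\omega_c)$ whose radii tend to infinity with $t$.

Let $z'(t)$ be the regulator state for the friend $2U(\omega_ct)$. Both $z'(t)$ and $z(t;\omega_c)$ are bounded modulo $\Lambda$. So, for every large $t$, there is $\omega\in O$ with $z(t;\omega)=z'(t)$ modulo $\Lambda$. Translating a solution by an element of $\Lambda$ gives another solution. Therefore (15) yields
$$
|U(\omega t)-2U(\omega_ct)|\le a\le\tfrac12\max|U| .
$$
By Kronecker's theorem, $|U(\omega_ct)|>\frac34\max|U|$ for arbitrarily large $t$. This is a contradiction.

*Part (c).* Let $U_0(\omega t)\in\mathcal H^\star$ satisfy (5) strictly, and take $k=\lfloor n/p\rfloor$. The functions $(\sin\varphi_1)^l\mathbf b_i$, with $0\le l\le k$ and $1\le i\le p$, span a space of dimension $p(k+1)\ge n+1$. In an $(n+1)$-dimensional subspace, choose a centred sphere $S$ so small that $U_0+\Psi$ satisfies (5) for all $\Psi\in S$.

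At the times $t\in(2\pi/|\omega_1|)\mathbb N$, the vector $j^k[\Psi(\omega\,\cdot)](t)$ is nonzero and independent of $t$. Let $a>0$ be its least norm over $S$. Let $M$ bound the $(k+1)$-th derivatives of $2\Psi(\omega t)$, $\Psi\in S$.

If $\limsup_t\sup_{\mathcal H^\star}|e(t)|<\varepsilon$, choose one of these times after which $|e|\le\varepsilon$ for the whole class. By the Borsuk–Ulam theorem, two waveforms $U_0\pm\Psi$ give the same regulator state at that time. Then $|j^kD(t)|\ge2a$, which contradicts (15). ∎

## Appendix B. Proof of Theorem 2

The first step shows that the applied input reproduces the friend, up to a small fraction of the feedforward mismatch.

**Lemma 3.** *For every $\kappa>0$ there is $\ell\ge1$, depending only on $(\kappa,p,r,\alpha,\bar b)$, with the following property. Consider a solution of (1) along which $v=v^\star+\Delta-\ell\sigma$, with $\Delta$ bounded and Lipschitz in time. Then $y$ and $\tilde x_0$ are bounded. If the solution is complete, then for every $\varepsilon'>0$ there is $\tau>0$ such that*
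$$
|v(t)-v^\star(t)|\le\kappa\big(|\Delta|_{[t-\tau,t]}+|\dot\Delta|_{[t-\tau,t]}\big)+\varepsilon'\qquad(t\ge\tau).\tag{17}
$$

*Proof.* Apply Lemma 1 with $N=r$, $X=e$ and $f=\Delta-\delta$. Take $\ell\ge\ell_0$ with $C_0\alpha\ell^{-1/2}\le1/2$. Then (4) and (11) with $t_0=0$ bound $y$, and (2) bounds $\tilde x_0$.

Below, $o(1)$ denotes terms that tend to zero as $\tau_1\to\infty$, uniformly in $t$ and $j$. Using (4) and (11) over intervals of length $\tau_1$ gives, for $t\ge2\tau_1$,
$$
\begin{aligned}
|\delta(t)|&\le o(1)+\alpha|y|_{[t-\tau_1,t]},\\
|y(t)|&\le o(1)+C_0\ell^{-1/2}|\Delta|_{[t-\tau_1,t]}+\tfrac12|y|_{[t-2\tau_1,t]} .
\end{aligned}
$$
Iterating the second inequality $j$ times gives, for $t\ge2j\tau_1$,
$$
|y(t)|\le o(1)+2C_0\ell^{-1/2}|\Delta|_{[t-2j\tau_1,t]}+2^{-j}\sup|y| .
$$
Write $\dot\sigma=e^{(r)}+Ky$, with $K$ a fixed matrix. The bounded signal $\tilde v=v-v^\star$ satisfies
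$$
\dot{\tilde v}=-\ell B\tilde v+\dot\Delta+\ell(B\delta-Ky).
$$
Since $B+B^\top\ge I$,
$$
|\tilde v(t)|\le o(1)+\tfrac2\ell|\dot\Delta|_{[t-\tau_1,t]}+2(\bar b\alpha+|K|)\,|y|_{[t-2\tau_1,t]} .
$$
Choose $\ell$ so that $2/\ell$ and $4C_0(\bar b\alpha+|K|)\ell^{-1/2}$ are at most $\kappa$. Then (17) holds with $\tau=(2j+2)\tau_1$, for large $j$ and $\tau_1$. ∎

Set
$$
\mu_1=\frac\mu{2\sqrt m},\qquad\kappa=\frac{\mu^2}{5000\,m},
$$
so that $2\kappa\le\mu_1/8\le1/16$, and take $\ell$ from Lemma 3. Apart from the linear term $\ell\sigma$, the maps in (10) are built from bounded Lipschitz maps whose constants do not depend on $\varepsilon$. The regulator therefore has a gain $G_0$ as claimed.

Fix a maximal solution with $v^\star=U(\omega t)\in\mathcal H^\star$. The velocities $\dot\eta$ and $\dot\varsigma$ are bounded, so $\Delta=V(\eta+\varsigma\xi)-v^\star$ is bounded and Lipschitz. By Lemma 3, $y$, $\tilde x_0$ and $u$ are bounded, and the solution is complete.

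Suppose first that the nondecreasing function $\varsigma$ is bounded. Then $\lambda$ stays away from zero, so $\operatorname{dz}_\varepsilon(\ell|\sigma|)$ is integrable. Since $\dot\sigma$ is bounded, Barbalat's lemma gives $\limsup\ell|\sigma|\le\varepsilon$. The filter $(s+1)^{1-r}$ has unit $L^\infty$ gain and $\ell\ge1$. Hence $\limsup|e|\le\varepsilon$.

It remains to exclude $\varsigma\to\infty$. We find a candidate such that the advance of $\varsigma$ inside any of its slots has a bound independent of the slot. This suffices, because that candidate has arbitrarily long slots to the right of $\varsigma(0)$.

*Step 1: choice of the candidate.* Let $F_\psi(\varphi)=U(\varphi+\psi)-U(\varphi)$. Its $j$-th fundamental harmonic is $c_j(\exp(\mathrm i\psi_j)-1)$. By (5),
$$
|F_\psi|\le|\psi|,\qquad|\mathrm DF_\psi|\le|\psi|,\qquad\max|F_\psi|\ge\mu_1|\psi| .\tag{18}
$$
A linear flow on $\mathbb T^m$ with rationally independent frequencies has uniformly dense long orbit segments. Its time averages of continuous functions converge uniformly to the space averages (Kronecker–Weyl). We can therefore make the following choices, in order.

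1. Take $\tau$ from Lemma 3 with $\varepsilon'=\kappa\varepsilon$.
2. Take $T>1$ such that every segment $\{\varphi+s\omega:0\le s\le T-1\}$ is $\mu_1/4$-dense. Take $L>0$ such that every segment $\{\varphi+s\xi:0\le s\le L\}$ is $\varepsilon/8$-dense.
3. Take $\varepsilon_1>0$ with $(\kappa(6\tau+8)+1)\varepsilon_1\le\kappa\varepsilon$ and $3T\varepsilon_1\le\varepsilon$.
4. Take a rational trigonometric polynomial $V$ with $\|V-U\|_{C^1}\le\varepsilon_1$, and a rational $\lambda\in(0,\varepsilon_1]$. Put $\varsigma_0=\lambda\varepsilon\mu_1/4$.
5. Take $T_1\ge T$ with $\pi\sqrt m\,TL/(\varsigma_0T_1)\le\varepsilon$. Take it also so large that, for every $j$, the mean of $v^\star(t)\exp(-\mathrm i\omega_jt)$ over any interval of length $T_1$ is within $\kappa\varepsilon$ of $c_j$.
6. Take $\rho>0$ with $2\sqrt m\,\rho T_1/\mu\le\varepsilon_1$. Take rational $\varpi$ and $a_j$ with $|\varpi-\omega|\le\rho\kappa\varepsilon$ and $\big|a_j-\rho c_j/|c_j|^2\big|\le\rho\kappa\varepsilon$.

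Suppose that $\varsigma$ stays in a slot of this candidate during $[t_1,t_2]$. Let $I=[t_1+\tau,t_2]$ and
$$
\vartheta=\eta-\omega t,\qquad\psi=\vartheta+\varsigma\xi .
$$
On $[t_1,t_2]$ we have $|\dot\vartheta_j|\le2\rho/\mu$. Consequently
$$
|\dot\vartheta|\le\varepsilon_1/T_1\le\kappa\varepsilon/T_1,\qquad|\dot\psi|\le3\varepsilon_1 .\tag{19}
$$
Since $\Delta=V(\omega t+\psi)-U(\omega t)$, we have $|\Delta|\le|\psi|+\varepsilon_1$ and $|\dot\Delta|\le|\psi|+7\varepsilon_1$. Then (17), (19) and choice 3 give, on $I$,
$$
|v-v^\star|\le2\kappa(|\psi|+\varepsilon),\qquad|\ell\sigma-F_\psi(\omega t)|\le2\kappa(|\psi|+\varepsilon).\tag{20}
$$

*Step 2: the search cannot pass the correct phase.* If $|\psi|\le\varepsilon/2$ at a time in $I$, then (18) and (20) give $\ell|\sigma|\le\varepsilon$, and so $\dot\varsigma=0$. We deduce that, for $[t,t']\subset I$,
$$
|\vartheta(s)-\vartheta(t)|\le\varepsilon/4\ \text{ for all }s\in[t,t']\quad\Longrightarrow\quad\varsigma(t')-\varsigma(t)\le L .\tag{21}
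$$
Indeed, choose $L_0\in[0,L]$ with $|\psi(t)+L_0\xi|\le\varepsilon/8$. Whenever $\varsigma(s)-\varsigma(t)\in[L_0,L_0+\varepsilon/8]$, we have $|\psi(s)|\le\varepsilon/2$ and $\dot\varsigma(s)=0$. So $\varsigma(s)-\varsigma(t)$ cannot exceed $L_0$.

*Step 3: the phase is nearly correct on average.* Suppose that $[t,t+T]\subset I$ and $|\psi(t)|\ge9\varepsilon/\mu_1$. By choice 2 and $|\omega|\le1$, there is a subinterval of $[t,t+T]$ of length $\mu_1/4$ on which $\omega s$ is within $\mu_1/2$ of a maximiser of $|F_{\psi(t)}|$. On it, $|F_{\psi(t)}(\omega s)|\ge\mu_1|\psi(t)|/2$ by (18). Also $|\psi(s)-\psi(t)|\le\varepsilon$ by (19). Hence, on this subinterval,
$$
\begin{aligned}
\ell|\sigma(s)|&\ge\tfrac12\mu_1|\psi(t)|-\varepsilon-2\kappa(|\psi(t)|+2\varepsilon)\\
&\ge\tfrac38\mu_1|\psi(t)|-\tfrac98\varepsilon\ \ge\ 2\varepsilon .
\end{aligned}
$$
It follows that $\varsigma(t+T)-\varsigma(t)\ge\varsigma_0$.

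Now let $t\in I':=[t_1+\tau,t_2-2T_1]$. By (19) and (21), $\varsigma(t+2T_1)-\varsigma(t)\le L$. The set of $s\in[t,t+T_1]$ with $|\psi(s)|\ge9\varepsilon/\mu_1$ thus has measure at most
$$
\frac1{\varsigma_0}\int_t^{t+T_1}\big(\varsigma(s+T)-\varsigma(s)\big)\,ds\le\frac{TL}{\varsigma_0}.
$$
Since $|\psi|\le\pi\sqrt m$, choice 5 shows that the mean of $|\psi|$ on $[t,t+T_1]$ is at most $9\varepsilon/\mu_1+\varepsilon$. By (20),
$$
\frac1{T_1}\int_t^{t+T_1}|v-v^\star|\,ds\le\frac{20\kappa\varepsilon}{\mu_1}.\tag{22}
$$

*Step 4: each loop makes at most one transition.* By (10),
$$
\dot\vartheta_j(s)=\varpi_j-\omega_j+\operatorname{Im}\big(a_j^{\mathsf H}\operatorname{sat}(v(s))\exp(-\mathrm i\omega_js)\exp(-\mathrm i\vartheta_j(s))\big).
$$
Average this over $[t,t+T_1]$, with $t\in I'$, and make four replacements in turn.

- Replacing $\varpi_j$ by $\omega_j$ and $a_j$ by $\rho c_j/|c_j|^2$ costs at most $2\rho\kappa\varepsilon$.
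- Replacing $\operatorname{sat}(v)$ by $v^\star=\operatorname{sat}(v^\star)$ costs at most $20\rho\kappa\varepsilon/(\mu\mu_1)$, by (22).
- Replacing $\vartheta_j(s)$ by $\vartheta_j(t)$ costs at most $\rho\kappa\varepsilon/\mu$, by (19).
- Replacing the mean of $v^\star(s)\exp(-\mathrm i\omega_js)$ by $c_j$ costs at most $\rho\kappa\varepsilon/\mu$, by choice 5.

With $\varepsilon_2=\varepsilon/(24\sqrt m)$, we obtain
$$
\left|\frac{\vartheta_j(t+T_1)-\vartheta_j(t)}{\rho T_1}+\sin\vartheta_j(t)\right|\le\frac{22\kappa\varepsilon}{\mu\mu_1}\le\frac{\varepsilon_2}4 .\tag{23}
$$

Sample at the times $s_l=t_1+\tau+lT_1$, and let $x_l\in[0,\pi]$ be the distance from $\vartheta_j(s_l)$ to $2\pi\mathbb Z$. For $s_l\in I'$, the phase $\vartheta_j$ moves by at most $\kappa\varepsilon\le\varepsilon_2$ before the next sample. If $x_l\in[\varepsilon_2,\pi-\varepsilon_2]$, then $\sin x_l\ge\varepsilon_2/2$, and (23) gives
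$$
x_{l+1}\le x_l-\rho T_1\varepsilon_2/4 .
$$
If $x_l<\varepsilon_2$, then $x_{l+1}\le2\varepsilon_2$.

Let $l^\star=\lceil4\pi/(\rho T_1\varepsilon_2)\rceil$. Until the first sample with $x_l\le\pi-\varepsilon_2$, the phase $\vartheta_j$ stays within $2\varepsilon_2$ of $\pi$. If there is no such sample, it stays there throughout $I'$. Otherwise, from $l^\star$ samples later to the end of $I'$, it stays within $3\varepsilon_2$ of $0$.

*Step 5: conclusion.* Remove from $I'$ the transition interval of each loop. There are at most $m$ of them, each of length at most $l^\star T_1$. At most $m+1$ intervals remain. On each, $\vartheta$ varies by at most $6\sqrt m\,\varepsilon_2=\varepsilon/4$, so (21) applies. On the rest of $[t_1,t_2]$ we use $\dot\varsigma\le1$. Therefore
$$
\varsigma(t_2)-\varsigma(t_1)\le(m+1)L+\tau+(ml^\star+2)T_1 .
$$
This also holds when $I'$ is empty. The right-hand side does not depend on the slot, so $\varsigma$ is bounded. ∎
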